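\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times,amsmath,amssymb,cite}

\def\RR{\mathbb{R}}
\def\calL{\mathcal{L}}
\def\tp{^{\mathsf{T}}}
\def\str{^{\star}}
\def\a{{\rm a}}
\def\e{{\rm e}}
\def\g{{\rm g}}
\def\w{{\rm w}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf Asymptotic Complete Tracking With\\ Throttle-Limited Unidirectional Actuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies tracking control for vehicles that steer one unidirectional thruster whose magnitude is confined to an interval $[u_-,u_+]$. Existing redesigns that pass through the free-fall singularity guarantee practical tracking, take $u_+=\infty$, and accept a thrust error larger than $u_-$. Given a smooth baseline law that input-to-state stabilizes the fully actuated vehicle and never commands more than $u_+$, we construct a smooth, memoryless, time-varying feedback that drives the undisturbed tracking error to zero from every initial state and retains the baseline's asymptotic disturbance gain. Provided angular acceleration is unrestricted, the result holds in every dimension $m\geq2$ and for every throttle interval, including constant thrust. We also determine what a bound on angular acceleration costs when $u_+<\infty$. A planar multirotor can asymptotically track all smooth references with bounded jerk and thrust at most $A$ if $A<(u_+-u_-)/\pi$, however small the bound. It cannot if $A>(u_+-u_-)/\pi$, however large the bound. In three dimensions the corresponding threshold is zero.
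\end{abstract}

\section{INTRODUCTION} \label{sec:intro}

A multirotor or rocket accelerates by turning a thruster that can push in only one direction. Most tracking controllers for such vehicles compute a desired thrust vector and turn the thruster toward it. The desired direction is undefined when that vector vanishes, and this \textit{free-fall singularity} is usually removed by hypothesis~\cite{hua,lee} or by restricting the reference~\cite{naldi}. Throttle limits make the difficulty worse. An engine that cannot be throttled below $u_->0$ is unable to produce any command in a whole ball around the origin.

Willebeek-LeMair and Woolsey~\cite{WW1} recently formulated the \textit{complete} tracking problem, in which references may pass through free fall. For planar vehicles, they showed that exact tracking is impossible and that any input-to-state stable (ISS) baseline design can be converted into one with an arbitrarily small positive ultimate bound \cite[Thm.~4, Cor.~2]{WW1}. Their method steers the thrust into a ball around the command and treats the remaining thrust error as a disturbance. They listed gimbaled actuators, exogenous disturbances, and finite throttle intervals as future work. Their sequel~\cite{WW2}, the strongest result on this problem known to us, covers three dimensions and a minimum thrust $u_-$. The radius of the ball must then exceed $u_-$, so the disturbance passed to the vehicle can no longer be made small. Both papers take the thrust to be unbounded above and the vehicle to be undisturbed.

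We also start from a baseline law, but we control the \emph{integral} of the thrust error. Several earlier ideas lie behind this choice. Relaxation theorems approximate convexified dynamics in open loop, even on infinite horizons~\cite{ISW}, and averaging gives ISS estimates for pulse-width modulated systems~\cite{TMN}. Steering a nearby virtual point by a small periodic motion is the principle of the transverse function approach~\cite{MS}. For constant-speed vehicles, the center of a turning or loitering circle is a familiar choice of that point~\cite{SPL,FLM}. Spinning multirotors likewise rely on averaged thrust~\cite{MD}. What we add is a circling motion that depends smoothly on the attitude over the whole rotation group, together with a gate that stops the circling when the command is attainable.

This paper makes two contributions. The first and main one is a smooth memoryless feedback that achieves global \emph{asymptotic} complete tracking in any dimension $m\geq2$ and with any throttle interval (Theorem~\ref{thm:main} and Corollary~\ref{cor:ACT}). It needs a smooth baseline that respects the upper thrust limit and is ISS at least for small disturbances. As in~\cite{WW1,WW2}, angular acceleration is unrestricted. Under the hypotheses of either of those papers, the ultimate bound is thereby reduced to zero, and the guarantees extend to disturbances in both loops. The gains are specified by inequalities and may grow with time. Theorem~\ref{thm:limits} shows that unbounded angular velocity cannot in general be avoided.

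The second contribution concerns bounded angular acceleration, for vehicles with Lipschitz drift, a constant actuation matrix, and bounded thrust. In the plane we identify the critical thrust level $(u_+-u_-)/\pi$. Rate-limited baselines that stay within it can be realized with arbitrarily small angular acceleration (Theorem~\ref{thm:spin}). Above it, and at every positive level in three dimensions, some reference forces a positive error (Theorem~\ref{thm:limits}).

Section~\ref{sec:problem} states the problem and proves the impossibility results. Section~\ref{sec:design} constructs and analyzes the controllers. Section~\ref{sec:example} applies them to a multirotor, and Section~\ref{sec:conclusions} concludes.

Throughout, $\e_i$ is the $i$th standard basis vector and $\|\cdot\|$ is the Euclidean or induced norm. On the skew-symmetric matrices $\mathfrak{so}(m)$ we instead use $\|\omega\|^2=\frac12\operatorname{tr}(\omega\tp\omega)$, which is the usual magnitude of an angular velocity for $m=2,3$. For a signal $\w$, let $\|\w\|_J$ be its essential supremum on $J$, let $\|\w\|_\infty=\|\w\|_{[0,\infty)}$, and let $\|\w\|_{\rm as}=\lim_{T\to\infty}\|\w\|_{[T,\infty)}$. Let $N=\RR_{\geq0}\times\RR^n$, and let $\nabla$ be the gradient in $(t,x)\in N$. Smooth means $C^\infty$. Solutions are locally absolute continuous functions of time, and relations involving their derivatives hold almost everywhere.

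\section{PROBLEM FORMULATION} \label{sec:problem}

For $m\geq2$, consider the system
\begin{subequations} \label{eq:sys}
\begin{align}
 \dot x &= f(t,x)+\g(t,x)\lambda u_1+\w, \qquad \lambda=R\e_1,\\
 \dot R &= R\omega,\\
 \dot\omega &= u_2+d,
\end{align}
\end{subequations}
with outer-loop state $x\in\RR^n$, attitude $R\in SO(m)$, and angular velocity $\omega\in\mathfrak{so}(m)$. The maps $f:N\to\RR^n$ and $\g:N\to\RR^{n\times m}$ are smooth. The disturbances $\w$ and $d$ are measurable, essentially bounded, and unknown. The inputs are $u_2\in\mathfrak{so}(m)$ and a real number $u_1$ subject to
\begin{equation} \label{eq:throttle}
 u_-\leq u_1\leq u_+,
\end{equation}
where $u_-\in[0,\infty)$, $u_+\in(0,\infty]$, and $u_-\leq u_+$. The thrust is $\a=\lambda u_1$. When $m=2$ we identify $\omega$, $u_2$, and $d$ with scalars. With $\w=0$, $d=0$, and $u_+=\infty$, the model of~\cite{WW1} is the case $m=2$, $u_-=0$, and that of~\cite{WW2} is the case $m=3$.

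Following~\cite{WW1}, let $X\str$ be the set of solutions on $\RR_{\geq0}$ of the surrogate system
\begin{equation} \label{eq:surrogate}
 \dot x\str=f(t,x\str)+\g(t,x\str)u_\a(t)
\end{equation}
generated by smooth inputs $u_\a:\RR_{\geq0}\to\RR^m$. For a reference $x\str\in X\str$, let $e=x-x\str$.

\begin{assumption} \label{as:ISS}
For the reference $x\str$, a smooth law $\kappa:N\to\RR^m$ with $\|\kappa\|\leq u_+$ is known. Writing $f_\kappa=f+\g\kappa$, there are $\beta\in\mathcal{KL}$, $\gamma\in\mathcal{K}_\infty$, and $\bar\w\in(0,\infty]$ such that each solution of $\dot y=f_\kappa(t,y)+\w$ on an interval $J=[t_0,T]$ with $\|\w\|_J<\bar\w$ satisfies, for $t\in J$,
\begin{equation} \label{eq:ISS}
\begin{aligned}
 \|y(t)-x\str(t)\|&\leq\beta(\|y(t_0)-x\str(t_0)\|,t-t_0)\\
 &\quad+\gamma(\|\w\|_J).
\end{aligned}
\end{equation}
\end{assumption}

The standing assumption of~\cite{WW1,WW2} gives the case $u_+=\bar\w=\infty$. We allow a finite restriction $\bar\w$, as in~\cite{Teel96}, because a double integrator with bounded thrust cannot reject large disturbances.

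\begin{definition}
Let $X\subseteq X\str$. A controller parameterized by $x\str\in X$ is an \textit{asymptotic complete tracking} (ACT) \textit{controller on $X$} if it respects~\eqref{eq:throttle} and, for $\w=0$, $d=0$, and each $x\str\in X$, the solution from every $(x(0),R(0),\omega(0))$ exists for all $t\geq0$ and satisfies $e(t)\to0$.
\end{definition}

Practical complete tracking (PCT)~\cite{WW1} asks only that $\limsup_{t\to\infty}\|e(t)\|\leq\Delta$ for some $\Delta>0$. Exact complete tracking asks for convergence and also that $e(0)=0$ imply $e\equiv0$. It is this last requirement that \cite[Thm.~1]{WW1} rules out, so the existence of ACT controllers is left open there.

Before designing one, we record what no controller can do. The next assumption is used only in Theorems~\ref{thm:limits} and~\ref{thm:spin}.

\begin{assumption} \label{as:Lip}
The matrix $\g$ is constant with full column rank, $f$ is globally Lipschitz in $x$ uniformly in $t$, and $u_+<\infty$.
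\end{assumption}

Define
\begin{equation}
 A_c=\frac{u_+-u_-}{\pi},\qquad p(t)=p_0\sum_{i=1}^m\sin(it)\,\e_i,
\end{equation}
where $p_0>0$ is chosen so that $\max_t\|p(t)\|=1$.

\begin{theorem} \label{thm:limits}
Let Assumption~\ref{as:Lip} hold, let $\w=0$ and $d=0$, and fix $A,M>0$. Let $x\str$ be generated by $u_\a=Ap$. In each of the following cases there is $\Delta_0>0$ such that every solution of~\eqref{eq:sys},~\eqref{eq:throttle} on $\RR_{\geq0}$ that meets the stated conditions has $\limsup_{t\to\infty}\|e(t)\|\geq\Delta_0$:

(i) $A>u_+$;

(ii) $\|\omega\|_\infty\leq M$;

(iii) $m=2$, $\|u_2\|_\infty\leq M$, and $A>A_c$;

(iv) $m=3$ and $\|u_2\|_\infty\leq M$.
\end{theorem}

\begin{proof}
Suppose not. Then for each $j$ there is such a solution with $\|e\|\leq1/j$ on some interval $2\pi k_j+J$, where $k_j$ is an integer and $J=[-\pi,\pi]$. Shift its signals to $J$ and index them by $j$. Integrating
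\[
 \g(\a-Ap)=\dot e-f(t,x)+f(t,x\str)
\]
shows that $\int_{J'}(\a_j-Ap)\,{\rm d}t\to0$ for every interval $J'\subseteq J$. Since $\|\a_j\|\leq u_+$, it follows that $\a_j\to Ap$ weakly-$*$ in $L^\infty(J)$. In particular $A\leq u_+$, which settles (i). Passing to a subsequence, let $u_{1,j}\to u\geq0$ weakly-$*$.

Suppose a subsequence of $\omega_j$ is uniformly bounded on $J$. By the Arzel\`a--Ascoli theorem, a further subsequence of $\lambda_j$ converges uniformly to a continuous unit vector $\lambda$, and $u\lambda=Ap$ almost everywhere. Hence $\lambda=p/\|p\|$ wherever $p\neq0$. Because $p(0)=0$ and $\dot p(0)\neq0$, this function jumps at zero, the contradiction used in \cite[Thm.~1]{WW1}. This settles (ii). In cases (iii) and (iv), it shows that $\|\omega_j\|\to\infty$ uniformly on $J$.

For (iii), fix a unit vector $\hat n$, and let $\theta_j$ be a continuous angle from $\hat n$ to $\lambda_j$. Then $\hat n\tp\a_j\leq\phi(\theta_j)$, where $\phi(\theta)=\max\{u_+\cos\theta,u_-\cos\theta\}$ has mean $A_c$. Let $\Phi$ be a periodic primitive of $\phi-A_c$. Integration by parts gives
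\[
 \int_{J'}\!(\phi(\theta_j)-A_c)\,{\rm d}t
 =\Bigl[\frac{\Phi(\theta_j)}{\omega_j}\Bigr]_{\partial J'}
 \!+\!\int_{J'}\!\frac{\Phi(\theta_j)u_{2,j}}{\omega_j^2}\,{\rm d}t,
\]
which tends to zero. Thus $A\hat n\tp p\leq A_c$ on $J$ for all $\hat n$, contradicting $A>A_c$.

For (iv), regard $\omega_j$ and $u_{2,j}$ as vectors in $\RR^3$, and set $\varpi_j=R_j\omega_j$. Then $\dot\varpi_j=R_ju_{2,j}$ and $\varpi_j\tp\lambda_j=\e_1\tp\omega_j$, so
\[
 |\varpi_j(0)\tp(\lambda_j(t)-\lambda_j(0))|\leq2\pi M\quad\text{for }t\in J.
\]
Along a subsequence, $\varpi_j(0)/\|\varpi_j(0)\|$ converges to a unit vector $\hat n$, and $\hat n\tp\lambda_j$ converges uniformly to a constant $c_0$. Therefore $A\hat n\tp p=c_0u$ does not change sign. This is impossible, since $\hat n\tp p$ has zero mean and is not identically zero.
\end{proof}

\section{CONTROLLER DESIGN} \label{sec:design}

Fix a smooth $\kappa$ with $\|\kappa\|\leq u_+$ and a continuous nonincreasing tolerance $r:\RR_{\geq0}\to(0,1]$. Section~\ref{sec:inner} builds a feedback that keeps $x$ within $r(t)$ of a slightly perturbed solution of the baseline closed loop. That step uses no stability assumption. Section~\ref{sec:long} deduces the tracking guarantees, and Section~\ref{sec:spin} gives a second design for bounded angular acceleration.

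\subsection{Inner-loop Design} \label{sec:inner}

\subsubsection{Selecting the Thrust Magnitude}
Let $\Lambda(t,x)$ be the maximum of $\|\partial_xf_\kappa(t,x')\|$ over $\|x'-x\|\leq1$. By Lemma~\ref{lem:gains} in the appendix, there is a smooth $\rho:N\to(0,\infty)$ with
\begin{equation} \label{eq:rho}
 (1+\|\g\|+\Lambda)\rho\leq r/10.
\end{equation}
Shrink the command slightly by setting
\[
 \a\str=\sqrt{1-\eta}\,\kappa,\qquad \eta=\frac{\rho^2}{6(1+\|\kappa\|^2)}.
\]
Then $\|\a\str-\kappa\|\leq\rho$ and $\|\a\str\|<u_+$.

If $u_-=u_+$, let $U=u_+$. Otherwise put $B=\max\{u_-^2,\|\a\str\|^2\}$, and use Lemma~\ref{lem:gains} to choose a smooth $U:N\to(0,\infty)$ with $B<U^2<\min\{u_+^2,B+\rho^2/6\}$. The thrust magnitude is
\begin{equation} \label{eq:u1}
 u_1=U(t,x),
\end{equation}
which respects~\eqref{eq:throttle}. In both cases $P=U^2-\|\a\str\|^2$ is positive, and
\begin{equation} \label{eq:P}
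 \|\kappa\|\geq u_-\ \Rightarrow\ P\leq\eta\|\kappa\|^2+\rho^2/6\leq\rho^2/3.
\end{equation}

\subsubsection{Bending the Thrust Error Into a Circle}
Let $v=U\lambda-\a\str$ be the thrust error, and let $\mu=R\e_2$ be a second body axis. Expanding $\|\a\str\|^2=\|U\lambda-v\|^2$ gives
\begin{equation} \label{eq:q}
 q:=U\lambda\tp v=\tfrac12(\|v\|^2+P)>0.
\end{equation}
Thus $v$ is never zero and never parallel to $\mu$. Consequently
\begin{gather*}
 \tau=\frac{v}{\|v\|},\qquad c=\mu\tp\tau,\qquad s=\sqrt{1-c^2},\\
 \nu=\frac{\mu-c\tau}{s},\qquad \alpha=\frac{\|v\|^2}{s}
\end{gather*}
are smooth on all of $N\times SO(m)$, with $|c|<1$. The vectors $\tau$ and $\nu$ are orthonormal. Introduce the skew-symmetric matrices
\begin{equation}
 \Xi=\frac{\mu v\tp-v\mu\tp}{q},\qquad \Gamma=\lambda v\tp-v\lambda\tp.
\end{equation}
Rotation by $\Gamma$ is the conventional turn of $\lambda$ toward $\a\str$. Rotation by $\Xi$ produces the circling motion. For $Y\in\{\Xi,\Gamma\}$ and a smooth function $\varphi(t,x,R)$, write
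\[
 \calL_Y\varphi=\tfrac{{\rm d}}{{\rm d}\theta}\big|_{\theta=0}\,\varphi\bigl(t,x,\exp(\theta Y(t,x,R))R\bigr).
\]

\begin{lemma} \label{lem:geometry}
With $Q=(\|v\|^2-P)/(\|v\|^2+P)$,
\begin{gather}
 \alpha\calL_\Xi\nu=-v, \label{eq:key}\\
 \calL_\Xi\|v\|=c,\qquad \calL_\Xi c=-Qs^2/\|v\|, \label{eq:Xi}\\
 \calL_\Gamma\|v\|=-U\|v-\lambda\lambda\tp v\|^2/\|v\|. \label{eq:Gamma}
\end{gather}
\end{lemma}

\begin{proof}
Since $\mu\tp\lambda=0$, we have $\calL_\Xi v=U\Xi\lambda=\mu$ and $\calL_\Xi\mu=\Xi\mu=\|v\|(c\mu-\tau)/q$. Hence $\calL_\Xi\|v\|=c$ and $\calL_\Xi\tau=s\nu/\|v\|$. It follows that $\calL_\Xi c=s^2/\|v\|-s^2\|v\|/q$, which gives~\eqref{eq:Xi} by~\eqref{eq:q}.

The derivatives of $\mu$ and $\tau$ lie in the span of $\tau$ and $\nu$, so $\calL_\Xi\nu$ does too. Orthonormality gives $\nu\tp\calL_\Xi\nu=0$ and $\tau\tp\calL_\Xi\nu=-\nu\tp\calL_\Xi\tau=-s/\|v\|$. This proves~\eqref{eq:key}. Finally, $\calL_\Gamma v=-U(v-\lambda\lambda\tp v)$ gives~\eqref{eq:Gamma}.
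\end{proof}

Identity~\eqref{eq:key} is the basis of the design. Freeze $(t,x)$ and let $\dot R=\varepsilon^{-1}\alpha\Xi R$. Then $v=-\varepsilon\dot\nu$, so the integral of the thrust error stays on a circle of radius $\varepsilon$. This holds from every initial attitude, however large $v$ is.

\subsubsection{Gating the Circling Motion}
Circling is unnecessary when the thrust is close to the command. As in~\cite{WW1}, we use a smooth gate to turn a control term off inside a tolerance ball. Our gate also depends on whether the rotation would increase or decrease $\|v\|$. Let $\zeta:\RR\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define
\[
 \sigma=\|v\|/\rho,\qquad \ell=\sigma-2c,\qquad \chi=\zeta(\ell).
\]
These definitions give
\begin{equation} \label{eq:gate}
 \sigma\geq4\ \Rightarrow\ \ell>2,\qquad \sigma=1\ \Rightarrow\ \chi c\leq0.
\end{equation}
In particular, $(1-\chi)\|v\|\leq4\rho$. Consider the closed subsets of $N\times SO(m)$
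\begin{gather*}
 Z=\{\sigma\geq1,\ \|\kappa\|\geq\max\{u_-,r/3\}\},\\
 Z_\sigma=Z\cap\{\sigma=1\},\qquad Z_\ell=Z\cap\{\ell=2\}.
\end{gather*}

\begin{lemma} \label{lem:signs}
We have $\calL_\Xi c<0$ on $Z$, $\calL_\Xi\ell>0$ on $Z_\ell$, and $\calL_\Gamma\sigma<0$ on $Z_\sigma$.
\end{lemma}

\begin{proof}
On $Z$,~\eqref{eq:P} gives $\|v\|^2\geq3P$. Thus $Q\geq1/2$, and the first claim follows from~\eqref{eq:Xi}. On $Z_\ell$ we have $\sigma=2(1+c)$, so
\[
 \rho\calL_\Xi\ell=c+2Qs^2/\sigma=c+Q(1-c)\geq(1+c)/2>0.
\]
By~\eqref{eq:Gamma}, the third claim can fail only if $v$ is parallel to $\lambda$, in which case $\|v\|=U\pm\|\a\str\|$. On $Z$, however, $U-\|\a\str\|\leq\sqrt P<\rho$ and $U+\|\a\str\|\geq2(r/3-\rho)>\rho$. Neither value is compatible with $\sigma=1$.
\end{proof}

\subsubsection{Choosing the Gains}
For smooth positive gains $K$, $\varepsilon$, and $b$ on $N$, define
\begin{align}
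 \omega\str&=R\tp\Bigl(K\Gamma+\frac{\chi\alpha}{\varepsilon}\Xi\Bigr)R,\qquad\tilde\omega=\omega-\omega\str, \\
 u_2&=-b^{-1}(1+\|\tilde\omega\|^2)\,\tilde\omega. \label{eq:u2}
\end{align}
The control law~\eqref{eq:u1},~\eqref{eq:u2} is a smooth function of $(t,x,R,\omega)$. We choose the gains in the order $K$, $\varepsilon$, $b$.

Along solutions, each $\varphi\in\{\sigma,c,\ell,\g\nu\}$ satisfies
\begin{equation} \label{eq:chain}
 \dot\varphi=\frac{\chi\alpha}{\varepsilon}\calL_\Xi\varphi+K\calL_\Gamma\varphi+E_\varphi,
\end{equation}
where
\[
 E_\varphi=\partial_t\varphi+\partial_x\varphi\,(f+\g\lambda U+\w)+\partial_R\varphi[R\tilde\omega].
\]
These four functions do not involve the gains, and $SO(m)$ is compact. Hence there is a continuous function $C\geq1+\|f\|+(1+U)\|\g\|$ on $N$, independent of the gains, with
\begin{equation} \label{eq:C}
 \|\calL_\Gamma\varphi\|\leq C,\qquad\|E_\varphi\|\leq C(1+\|\w\|+\|\tilde\omega\|).
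\end{equation}
By Lemmas~\ref{lem:signs} and~\ref{lem:gains}, we can choose $1/K$ and then $\varepsilon$ so small that
\begin{subequations} \label{eq:gains}
\begin{align}
 K\calL_\Gamma\sigma&\leq-4C/r &&\text{on }Z_\sigma, \label{eq:gK}\\
 \varepsilon^{-1}\alpha\calL_\Xi\ell&\geq KC+4C/r &&\text{on }Z_\ell, \label{eq:gl}\\
 \varepsilon^{-1}\alpha\calL_\Xi c&\leq-KC-5C/r &&\text{on }Z, \label{eq:gc}\\
 \varepsilon+\|\nabla\varepsilon\|&\leq\rho/(C^2(K+1)) &&\text{on }N. \label{eq:ge}
\end{align}
\end{subequations}
This fixes $\omega\str(t,x,R)$. By the chain rule and compactness, there is a continuous $C'\geq C$ on $N$, independent of $b$, such that $\|\dot\omega\str\|\leq C'(1+\|\w\|+\|\tilde\omega\|)$ along solutions. Finally, choose $b$ so that
\begin{equation} \label{eq:gb}
 3C'(b+\|\nabla b\|)\leq\rho.
\end{equation}
No information about the disturbances or the initial state has been used.

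\subsubsection{Analyzing the Closed Loop}
Write $D=1+\|\w\|+\|d\|$. From~\eqref{eq:u2},
\begin{equation} \label{eq:rate}
 \tfrac{{\rm d}}{{\rm d}t}\|\tilde\omega\|\leq-b^{-1}(1+\|\tilde\omega\|^2)\|\tilde\omega\|+C'(D+\|\tilde\omega\|).
\end{equation}
Dividing by $1+\|\tilde\omega\|^2$ gives
\begin{equation} \label{eq:arctan}
 \tfrac{{\rm d}}{{\rm d}t}\arctan\|\tilde\omega\|\leq-b^{-1}\|\tilde\omega\|+2C'D.
\end{equation}
The bounded quantity on the left is what makes the next two theorems uniform in the initial angular velocity.

\begin{theorem} \label{thm:shadow}
For every solution of~\eqref{eq:sys},~\eqref{eq:u1},~\eqref{eq:u2} on a compact interval $[t_0,T]$, there are an absolutely continuous $y$ and a measurable $\tilde\w$ such that, on that interval,
\begin{gather}
 \dot y=f_\kappa(t,y)+\w+\tilde\w,\\
 \|x-y\|\leq r,\qquad\|\tilde\w\|\leq r\,(1+\|\w\|+\|d\|).
\end{gather}
\end{theorem}

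\begin{proof}
Let $y_0=x+\varepsilon\g\nu$, which corresponds to the center of the circle. Since $\a=\a\str+v$, equations~\eqref{eq:key} and~\eqref{eq:chain} give $\dot y_0=f_\kappa(t,x)+\w+\delta$, where
\[
\begin{aligned}
 \delta&=\g(\a\str-\kappa)+(1-\chi)\g v\\
 &\quad+\dot\varepsilon\g\nu+\varepsilon K\calL_\Gamma(\g\nu)+\varepsilon E_{\g\nu}.
\end{aligned}
\]
The first line has norm at most $5\rho\|\g\|$. Because $1+\|\dot x\|\leq CD$, the second has norm at most
\[
 C^2\|\nabla\varepsilon\|D+\varepsilon C(K+D+\|\tilde\omega\|).
\]
By~\eqref{eq:ge}, therefore,
\begin{equation} \label{eq:delta}
 \|\delta\|\leq5\rho\|\g\|+\rho D+\|\tilde\omega\|.
\end{equation}

To remove the last term, set $W=b(1+\arctan\|\tilde\omega\|)$, so that $0<W\leq3b\leq\rho$. From~\eqref{eq:arctan} and~\eqref{eq:gb},
\[
 \dot W\leq3C\|\nabla b\|D-\|\tilde\omega\|+2bC'D\leq\rho D-\|\tilde\omega\|.
\]
Adding~\eqref{eq:delta} and using~\eqref{eq:rho} yields $\|\delta\|+\dot W\leq rD/2$. Lemma~\ref{lem:absorb} in the appendix now provides $\xi$ with $\|\xi\|\leq W$ and $\|\delta-\dot\xi\|\leq rD/2$.

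Put $y=y_0-\xi$. Then $\|x-y\|\leq\varepsilon\|\g\|+W\leq2\rho\leq r$, and $y$ satisfies the stated equation with
\[
 \tilde\w=\delta-\dot\xi+f_\kappa(t,x)-f_\kappa(t,y).
\]
By~\eqref{eq:rho}, $\|\tilde\w\|\leq rD/2+2\rho\Lambda\leq rD$.
\end{proof}

Theorem~\ref{thm:shadow} allows the thrust to differ greatly from the command, as it must when $\|\kappa\|$ is well below $u_-$. The next theorem shows that the actuator does not keep tumbling while the command is attainable.

\begin{theorem} \label{thm:point}
Consider a solution of~\eqref{eq:sys},~\eqref{eq:u1},~\eqref{eq:u2} on $J=[t_0,T]$ or $J=[t_0,\infty)$ along which
\[
 \|\kappa\|\geq\max\{u_-,r/3\},\qquad\|\w\|+\|d\|\leq1/r.
\]
Then there is $t_1\geq t_0$ such that $\|\a(t)-\kappa(t,x(t))\|\leq r(t)$ for all $t\in J$ outside $[t_0,t_0+r(t_0)]\cup[t_1,t_1+r(t_1)]$.
\end{theorem}

\begin{proof}
We have $D\leq2/r$, and $b^{-1}\geq30C'/r$ by~\eqref{eq:rho} and~\eqref{eq:gb}. Thus the right side of~\eqref{eq:arctan} is at most $-1/r(t_0)$ whenever $\|\tilde\omega\|\geq1$. Since $\pi/2-\arctan1<1$, it follows that $\|\tilde\omega\|\leq1$ on $J'=J\cap[t_0+r(t_0),\infty)$.

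On $J'$,~\eqref{eq:C} gives $\|E_\varphi\|\leq3C/r$, so by~\eqref{eq:chain},
\begin{align*}
 \dot\sigma&\leq\chi\alpha c/(\varepsilon\rho)+K\calL_\Gamma\sigma+3C/r,\\
 \dot\ell&\geq\varepsilon^{-1}\chi\alpha\calL_\Xi\ell-KC-3C/r,\\
 \dot c&\leq\varepsilon^{-1}\chi\alpha\calL_\Xi c+KC+3C/r.
\end{align*}
The right sides are continuous in time. The first is negative when $\sigma=1$, by~\eqref{eq:gate} and~\eqref{eq:gK}, so once $\sigma\leq1$ it remains so. The second is positive on $Z_\ell$ by~\eqref{eq:gl}, so the inequality $\ell\geq2$ persists while $\sigma\geq1$. The third is at most $-2/r$ when $\ell\geq2$ and $\sigma\geq1$, by~\eqref{eq:gc}.

Whenever $\sigma\leq4$, we have $\|\a-\kappa\|\leq5\rho\leq r$. If $\sigma<4$ throughout $J'$, we are done. Otherwise let $t_1$ be the first time in $J'$ with $\sigma\geq4$. Then $\ell(t_1)>2$, so $\dot c\leq-2/r(t_1)$ from $t_1$ until $\sigma$ reaches $1$. Because $|c|<1$, this phase lasts at most $r(t_1)$. Afterward $\sigma\leq1$.
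\end{proof}

\begin{remark}
If $u_-\leq\|\kappa\|\leq r/3$, then $U\leq\|\kappa\|+\rho$ by~\eqref{eq:P}, and $\|\a-\kappa\|\leq r$ holds at every attitude. Theorem~\ref{thm:point} gives no upper bound on $t_1$ and does not assert that any attitude is globally asymptotically stable. It is therefore consistent with the topological obstruction of~\cite{BB}.
\end{remark}

\subsection{Long-term Behavior of the Composite System} \label{sec:long}

Applying the baseline estimate to the trajectory $y$ of Theorem~\ref{thm:shadow} gives the main result. For $T\geq0$, let
\[
 \w_T=\|\w\|_{[T,\infty)}+r(T)(1+\|\w\|_\infty+\|d\|_\infty).
\]

\begin{theorem} \label{thm:main}
Let Assumption~\ref{as:ISS} hold, and suppose $\w_{t_0}<\bar\w$, which is automatic if $\bar\w=\infty$. Under~\eqref{eq:u1},~\eqref{eq:u2}, the solution of~\eqref{eq:sys} from any $(x(t_0),R(t_0),\omega(t_0))$ exists for all $t\geq t_0$, respects~\eqref{eq:throttle}, and satisfies
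\begin{equation} \label{eq:main}
\begin{aligned}
 \|e(t)\|&\leq\beta(\|e(t_0)\|+r(t_0),t-t_0)\\
 &\quad+\gamma(\w_{t_0})+r(t).
\end{aligned}
\end{equation}
If $r(t)\to0$, then
\begin{equation} \label{eq:AG}
 \limsup_{t\to\infty}\|e(t)\|\leq\gamma(\|\w\|_{\rm as}).
\end{equation}
\end{theorem}

\begin{proof}
Let $[t_0,T]$ lie in the maximal interval of existence. Theorem~\ref{thm:shadow} gives a baseline trajectory $y$ whose disturbance satisfies $\|\w+\tilde\w\|_{[t_0,T]}\leq\w_{t_0}$. Combining~\eqref{eq:ISS} with $\|x-y\|\leq r$ proves~\eqref{eq:main} on $[t_0,T]$, and hence on the maximal interval.

If that interval were bounded,~\eqref{eq:main} would bound $x$ on it, and therefore $C'$ and $\omega\str$ as well. Gr\"onwall's inequality applied to~\eqref{eq:rate} would then bound $\omega$, contradicting maximality.

Since $\w_T$ is nonincreasing,~\eqref{eq:main} also holds with any $T\geq t_0$ in place of $t_0$. If $r\to0$, this gives $\limsup_{t\to\infty}\|e(t)\|\leq\gamma(\w_T)$. Letting $T\to\infty$ proves~\eqref{eq:AG}.
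\end{proof}

The bound~\eqref{eq:main} does not depend on the initial attitude, the initial angular velocity, or $u_-$. By comparison, the transient bound of \cite[Thm.~3]{WW1} grows with the initial inner-loop error. The bound~\eqref{eq:AG} is the same one that~\eqref{eq:ISS} gives for the fully actuated vehicle, and $d$ does not appear in it.

\begin{corollary} \label{cor:ACT}
Suppose Assumption~\ref{as:ISS} holds for every $x\str\in X\subseteq X\str$. Then~\eqref{eq:sys} admits a smooth memoryless ACT controller on $X$. Given $\Delta>0$, it can be chosen so that, without disturbances, $e(0)=0$ also implies $\|e(t)\|\leq\Delta$ for all $t\geq0$ and all $R(0)$, $\omega(0)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $r(t)=r_0/(1+t)$, where $0<r_0<\min\{1,\bar\w\}$ and $\beta(r_0,0)+\gamma(r_0)+r_0\leq\Delta$.
\end{proof}

By \cite[Thm.~1]{WW1}, the second statement cannot be strengthened to $\Delta=0$. By Theorem~\ref{thm:limits}(i), the condition $\|\kappa\|\leq u_+$ cannot be dropped.

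\begin{remark}
Integral estimates transfer in the same way. Suppose~\eqref{eq:ISS} holds for all bounded $\w$ with its last term replaced by $\gamma_1(\int_{t_0}^t\gamma_2(\|\w\|))$, where $\gamma_1,\gamma_2\in\mathcal{K}_\infty$. Since $\|\w+\tilde\w\|\leq r+2\|\w\|+\|d\|$, the same proof gives~\eqref{eq:main} with $\gamma(\w_{t_0})$ replaced by
\[
 \gamma_1\Bigl(\int_{t_0}^t\bigl[\gamma_2(2r)+\gamma_2(4\|\w\|+2\|d\|)\bigr]{\rm d}t'\Bigr).
\]
The choice of $r$ makes $\int_0^\infty\gamma_2(2r)$ as small as desired. A strongly integral ISS baseline~\cite{CAI} thus yields the practical form of that property, as proposed in \cite[Sec.~V]{WW1}.
\end{remark}

\subsection{Design for Bounded Angular Acceleration} \label{sec:spin}

The law~\eqref{eq:u2} varies the angular velocity within each turn. In the plane, one can instead spin steadily and vary the throttle. Let $m=2$, $u_-<u_+<\infty$, $\|\kappa\|\leq A_c$, and $M>0$. Prescribe
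\begin{equation} \label{eq:spin}
\begin{aligned}
 u_1&=\frac{u_++u_-}{2}+A_c\arctan\frac{2z\tp\lambda}{1-\|z\|^2},\qquad u_2=M,\\
 z&=\bigl(1-(2+t)^{-1/2}\bigr)\,\kappa(t,x)/A_c.
\end{aligned}
\end{equation}
This throttle is the classical Poisson integral of the square wave that is extremal in the proof of Theorem~\ref{thm:limits}(iii). It is smooth because $\|z\|<1$, and it respects~\eqref{eq:throttle} because $\pi A_c=u_+-u_-$.

\begin{theorem} \label{thm:spin}
Let $m=2$ and $u_-<u_+$, and let Assumptions~\ref{as:ISS} and~\ref{as:Lip} hold. Suppose that $\|\kappa\|\leq A_c$ and that $\partial_x\kappa$ and $\partial_t\kappa+(\partial_x\kappa)f$ are bounded on $N$. If $\|\w\|_\infty<\bar\w$ and $\|d\|_\infty<M$, then every solution of~\eqref{eq:sys},~\eqref{eq:spin} exists for all $t\geq0$ and satisfies~\eqref{eq:AG}.
\end{theorem}

\begin{proof}
The inputs are bounded and $f$ is Lipschitz, so solutions exist for all time. Also $\omega(t)\geq\omega(0)+(M-\|d\|_\infty)t$, and $\dot\omega$ and $\dot z$ are bounded.

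Write $\lambda=(\cos\theta,\sin\theta)$ with $\dot\theta=\omega$, and regard $u_1$ as a function of $(\theta,z)$. If $\vartheta$ is the angle from $z$ to $\lambda$, the arctangent in~\eqref{eq:spin} equals
\[
 2\sum_{k=0}^\infty\frac{(-1)^k\|z\|^{2k+1}}{2k+1}\cos((2k+1)\vartheta).
\]
Only the term $k=0$ contributes to the mean of $\lambda u_1$ over a turn, and that mean is $A_cz$. Hence
\[
 H(\theta,z)=\int_0^\theta\bigl(\lambda(\theta')u_1(\theta',z)-A_cz\bigr)\,{\rm d}\theta'
\]
is $2\pi$-periodic in $\theta$ and bounded. Differentiating~\eqref{eq:spin} gives $\|\partial_zu_1\|\leq4A_c/(1-\|z\|^2)$. Along solutions, therefore, $\|\partial_zH\|=O(t^{1/2})$.

For large $t$, set $y=x-\g H/\omega$, so that $\|x-y\|=O(t^{-1})$. Then
\[
\begin{aligned}
 \dot y&=f(t,x)+A_c\g z+\w-\frac{\g(\partial_zH)\dot z}{\omega}+\frac{\g H\dot\omega}{\omega^2}\\
 &=f_\kappa(t,y)+\w+O(t^{-1/2}),
\end{aligned}
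\]
because $A_cz-\kappa=O(t^{-1/2})$ and $f_\kappa$ is globally Lipschitz in $x$. For large $t_0$, the total disturbance on $[t_0,\infty)$ has norm less than $\bar\w$. Apply~\eqref{eq:ISS} to $y$, let $t\to\infty$, and then let $t_0\to\infty$.
\end{proof}

\section{MULTIROTOR EXAMPLE} \label{sec:example}

We now verify the hypotheses analytically for a multirotor in $\RR^m$ with $u_+<\infty$. Its position $x_p$ and velocity $x_v$ obey
\begin{equation} \label{eq:multirotor}
 \dot x_p=x_v+\w_p,\qquad\dot x_v=-g_0\e_m+\lambda u_1+\w_v,
\end{equation}
where $g_0$ is the gravitational acceleration. Assumption~\ref{as:Lip} holds. Let $X_A\subset X\str$ consist of the references with $\|u_\a\|_\infty\leq A$ and $\dot u_\a$ bounded. For every $A>0$, this class contains ballistic arcs, thrust reversals, and the reference of Theorem~\ref{thm:limits}.

Let $S(y)=y/\sqrt{1+\|y\|^2}$, whose Jacobian satisfies $\|S'(y)\|\leq(1+\|y\|^2)^{-1/2}$. With $e=(e_p,e_v)$ and $k\in(0,\frac12]$, take the baseline
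\begin{equation} \label{eq:baseline}
 \kappa=u_\a(t)-16kS(\psi),\qquad\psi=e_v+kS(e_p),
\end{equation}
a nested saturation in the manner of~\cite{Teel92}.

\begin{lemma} \label{lem:baseline}
For $x\str\in X_A$, the law~\eqref{eq:baseline} satisfies $\|\kappa\|\leq A+16k$, the derivative bounds of Theorem~\ref{thm:spin}, and~\eqref{eq:ISS} with $\bar\w=k^2/12$.
\end{lemma}

\begin{proof}
The bounds on $\kappa$ and $\partial_x\kappa$ are immediate. Moreover,
\[
 \partial_t\kappa+(\partial_x\kappa)f=\dot u_\a-16kS'(\psi)\bigl(kS'(e_p)e_v-u_\a\bigr)
\]
is bounded because $\|e_v\|\leq\|\psi\|+\frac12$.

The baseline closed loop is $\dot e_p=\psi-kS(e_p)+\w_p$, $\dot e_v=-16kS(\psi)+\w_v$. Let $\varsigma=\max\{\|e_v\|-1,0\}$ and
\[
 V=\|\psi\|+2k\|e_p\|+\varsigma^2.
\]
This function of $e$ is locally Lipschitz, positive definite, and radially unbounded. When $\|e_v\|\geq1$,
\[
 \frac{e_v\tp S(\psi)}{\|e_v\|}\geq\frac{\|e_v\|-1/2}{\sqrt{1+(\|e_v\|+1/2)^2}}\geq\frac14.
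\]
Thus $\frac{{\rm d}}{{\rm d}t}\varsigma^2\leq-6k\varsigma$ for $\|\w\|\leq k$, and
\[
\begin{aligned}
 \dot V&\leq-16k\|S(\psi)\|+3k\|\psi\|-6k\varsigma\\
 &\quad-k^2\|S(e_p)\|+3\|\w\|.
\end{aligned}
\]
If $\|\psi\|\leq3$, then $3\|\psi\|\leq15\|S(\psi)\|$. If $\|\psi\|\geq3$, then $\varsigma\geq\|\psi\|/2$. Since $\|e\|\leq2\max\{\|\psi\|,\|e_p\|\}$, both cases give $\dot V\leq-k^2\|S(e/2)\|+3\|\w\|$. For $\|\w\|_J<k^2/12$, it follows that
\[
 \|e\|\geq24\|\w\|_J/k^2\ \Rightarrow\ \dot V\leq-\tfrac12k^2\|S(e/2)\|.
\]
The comparison argument of \cite[Thm.~4.19]{Khalil}, which needs this implication only along solutions, gives~\eqref{eq:ISS}.
\end{proof}

\begin{corollary} \label{cor:thresholds}
Consider the multirotor~\eqref{eq:multirotor} with $u_+<\infty$. Fix $M>0$ and define $A\str$ by
\begin{center}
\begin{tabular}{ccc}
\hline
Dimension & Angular acceleration & $A\str$\\
\hline
$m\geq2$ & unrestricted & $u_+$\\
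$m=2$ & $|u_2|\leq M$ & $(u_+-u_-)/\pi$\\
$m=3$ & $\|u_2\|\leq M$ & $0$\\
\hline
\end{tabular}
\end{center}
If $0<A<A\str$, there is a smooth memoryless ACT controller on $X_A$. If $A>A\str$, there is $\Delta_0>0$ such that no controller achieves even PCT on $X_A$ with $\Delta<\Delta_0$.
\end{corollary}

\begin{proof}
If $A<A\str$, choose $k$ with $A+16k\leq A\str$. Then combine Lemma~\ref{lem:baseline} with Corollary~\ref{cor:ACT} for the first row and with Theorem~\ref{thm:spin} for the second. If $A>A\str$, apply case (i), (iii), or (iv) of Theorem~\ref{thm:limits}.
\end{proof}

For instance, a multirotor whose throttle is locked at $2g_0$, and whose angular acceleration is unrestricted, can asymptotically track every smooth bounded-jerk reference with acceleration at most $0.9g_0$. It can also track free fall, although its thrust then differs from the reference thrust by $2g_0$ at every instant.

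\section{CONCLUSIONS} \label{sec:conclusions}

We have shown that neither the free-fall singularity nor a minimum thrust prevents global asymptotic tracking when angular acceleration is unrestricted. Any smooth ISS baseline within the upper thrust limit can be realized by smooth memoryless feedback with no loss of asymptotic gain. With bounded thrust and bounded angular acceleration, the critical reference thrust for a multirotor falls from $u_+$ to $(u_+-u_-)/\pi$ in the plane and to zero in three dimensions.

Several questions remain. The design uses exact state measurements and high gains, and we have not analyzed measurement noise or limits on the throttle rate. Unlike~\cite{WW2}, it does not regulate heading about the thrust axis. Corollary~\ref{cor:thresholds} leaves the boundary case $A=A\str$ undecided. It would also be useful to know the smallest achievable ultimate bound as a function of $M$ above the threshold.

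\begin{appendix}

\subsection{Smooth Gain Functions}

\begin{lemma} \label{lem:gains}
(a) Let $Z_1,\dots,Z_k\subseteq N\times SO(m)$ be closed, and let $\varphi_j:Z_j\to(0,\infty)$ be continuous. There is a smooth $b:N\to(0,\infty)$ with $b+\|\nabla b\|\leq\varphi_j$ on $Z_j$ for every $j$.

(b) If $B_1<B_2$ are continuous real functions on $N$, some smooth function lies strictly between them.
\end{lemma}

\begin{proof}
For (a), let $(\psi_i)_{i\geq1}$ be a locally finite smooth partition of unity on $N$ with compact supports. By compactness, there are constants $b_i>0$ with $b_i(\psi_i+\|\nabla\psi_i\|)\leq2^{-i}\varphi_j$ on every $Z_j$. Take $b=\sum_ib_i\psi_i$. For (b), each point has a neighborhood on which some constant lies strictly between $B_1$ and $B_2$. Average these constants with a subordinate partition of unity.
\end{proof}

\subsection{Absorbing a Transient}

\begin{lemma} \label{lem:absorb}
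On $[t_0,T]$, let $\delta$ and $h\geq0$ be integrable, and let $W>0$ be absolutely continuous with $\|\delta\|+\dot W\leq h$. Then there is an absolutely continuous $\xi$ with $\|\xi\|\leq W$ and $\|\delta-\dot\xi\|\leq h$.
\end{lemma}

\begin{proof}
Let $\Phi(t,t')=\exp(-\int_t^{t'}h/W)$ and
\[
 \xi(t)=-\int_t^T\Phi(t,t')\delta(t')\,{\rm d}t'.
\]
Since $\partial_{t'}(\Phi W)=\Phi(\dot W-h)$,
\[
 \|\xi(t)\|\leq\int_t^T\Phi\,(h-\dot W)\,{\rm d}t'=W(t)-\Phi(t,T)W(T),
\]
which is at most $W(t)$. Finally, $\dot\xi-\delta=h\xi/W$ has norm at most $h$.
\end{proof}

\end{appendix}

\end{document}
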